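# A Short Proof of the Central Limit Theorem for Weighted Local Linear Regression under Symmetric Budget Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

When two bidding algorithms share a campaign budget, an A/B test confounds their quality with the amounts they spend. Si, Gultekin, Blanchet and Flores correct for this by weighted local linear regression, and their main theoretical result is a central limit theorem for the resulting estimator. We give a short, self-contained proof under their hypotheses: symmetric interference, conditional independence given total spending, smoothness and boundedness conditions, and a known propensity score. The proof covers all bandwidths with $h\to0$ and $Nh\to\infty$, where $N$ is the number of campaigns. It rests on two facts: the weighted data are a small perturbation of a randomized experiment, and the interference is an odd function of the spending imbalance. The same argument gives the asymptotic bias and conditional variance. We show by example that the constants originally stated for these two quantities are incorrect, and we prove the correct ones. The statement of the central limit theorem needs no change.

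## 1 Introduction

Advertising platforms compare bidding algorithms by dividing the traffic of each campaign between a test group and a control group. Both groups draw on one budget, and the cost of a click or another outcome (CPX) tends to rise with spending. An algorithm can therefore look better merely because it spent less.

Si et al. [10] address this by regressing the log ratio of costs on the log ratio of spending. They keep the campaigns whose log spending ratio lies in a window $[-h,h]$, weight them by total spending and inverse propensity, and report the intercept. Their Theorem 3 is a central limit theorem for this intercept, centered at the limit identified in their Theorem 2. These two results are our subject. Their Theorem 1, on bid optimization, is independent of both.

The original proof expands the closed form of the estimator, splits its bias into three quotients of truncated moments, and takes the limit of each. For the central limit theorem, it centers two sums separately and must then recombine the centerings with random coefficients. Our argument needs neither the three quotients nor the recombination.

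Under the hypotheses of [10], recalled in Section 2, we obtain the following.

(1) We prove the central limit theorem [10, Theorem 3] as stated, with the same centering, variance and range of bandwidths. The only limit theorems we import are the strong law of large numbers, Slutsky's lemma and the Lindeberg–Feller theorem.

(2) We prove the almost sure convergence in [10, Theorem 2] and compute the bias and conditional variance. A single change of measure reduces the bias to four moments, in which most terms vanish by independence or oddness.

(3) We show that the bias and conditional variance constants printed in [10, Theorem 2] are false in general. That theorem is therefore proved here with these two constants corrected.

Section 2 describes the model and Section 3 states the theorems. Section 4 gives the counterexamples, and Section 5 concludes. The proofs of the theorems are in Appendix A.

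### 1.1 Related Work

The closest work is Si et al. [10], to whom the model, the estimator, the spending-weighted measure and the central limit theorem are due. We know of no other proof for this estimator. Liu et al. [7] and Liao et al. [6] handle budget interference through the design of the experiment.

Fan and Gijbels [2] give the classical theory of local linear regression. It does not apply directly here, since the weights depend on a second variable through a function that changes with $h$. Kennedy et al. [4] and Peng and Ning [8] prove normal limits for other propensity-adjusted local linear estimators, for continuous treatments and regression discontinuity designs, respectively.

Two of our devices are standard. Inverse probability weighting goes back to Horvitz and Thompson [3], and its interpretation as producing an unconfounded population appears in Robins et al. [9]. Centering least squares at the population projection is the approach of White [12], Buja et al. [1] and Kuchibhotla et al. [5]; Kennedy et al. [4] also center at a smoothed parameter. What we add for this model is the perturbation identity of Lemma A1 and the use of oddness in Lemma A2.

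## 2 Preliminaries on A/B Testing under Budget Interference

### 2.1 Model and Assumptions

We observe $N$ i.i.d. campaigns. Each has features $X$, positive amounts of spending $S^{\rm test},S^{\rm control}$, and costs ${\rm CPX}^{\rm test},{\rm CPX}^{\rm control}$. Put

$$W=S^{\rm test}+S^{\rm control},\qquad Z=\log\frac{S^{\rm test}}{S^{\rm control}},\qquad Y=\log\frac{{\rm CPX}^{\rm test}}{{\rm CPX}^{\rm control}}.$$

For $j\in\{{\rm test},{\rm control}\}$, let

$$g^j(s_1,s_2,x)=\mathbb E[\log{\rm CPX}^j\mid S^{\rm test}=s_1,\ S^{\rm control}=s_2,\ X=x].$$

Define $m=g^{\rm test}-g^{\rm control}$ and $\bar\varphi(z;s,x)=m(se^z,s,x)$. Let $\beta_1(x,s)$ and $\beta_2(x,s)$ be the first two derivatives of $\bar\varphi(\cdot;s,x)$ at zero. The residual is

$$\epsilon=Y-m(S^{\rm test},S^{\rm control},X),\qquad \mathbb E[\epsilon\mid X,Z,W]=0.$$

The model of [10, Equation (11)] takes the residual to depend only on $X$. We read this as saying that its conditional law given $(X,Z,W)$ depends only on $X$. The next three assumptions are Assumptions 2–4 of [10], with bounds understood in absolute value.

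**Assumption 1** (Symmetric interference). *There is a function $\Delta$, the individual treatment effect, such that for all $s_1,s_2>0$ and all $x$,*

$$g^{\rm test}(s_1,s_2,x)-g^{\rm control}(s_2,s_1,x)=\Delta(x).$$

**Assumption 2** (Regularity). *The function $\bar\varphi$ is twice continuously differentiable in $z$. The quantities $W$, $\Delta$, $\beta_1$ and $\partial_z^2\bar\varphi$ are uniformly bounded, and $\mathbb E[\epsilon^2]<\infty$.*

**Assumption 3** (Spending imbalance). *We have $X\perp\!\!\!\perp Z\mid W$. On a fixed neighborhood of zero, $Z$ has a conditional density $f(z|w)$ that is continuously differentiable in $z$. The derivative $f'(z|w)$ is uniformly bounded there, and $\inf_w f(0|w)>0$.*

Together with the residual model, Assumption 3 gives

$$(X,\epsilon)\perp\!\!\!\perp Z\mid W. \tag{1}$$

Let $\mathbb P_W$ be the probability measure with expectation $\mathbb E_W[\cdot]=\mathbb E[W\,\cdot\,]/\mathbb E[W]$. The target is the weighted average treatment effect $\Delta_{\rm WATE}=\mathbb E_W[\Delta(X)]$.

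### 2.2 Weighted Local Linear Regression

The propensity score is $\pi_h(w)=\mathbb P(|Z|\le h\mid W=w)$. As in [10, Theorems 2 and 3], it is taken to be known. Set

$$T=\frac Zh,\qquad \omega=\frac{W\,\mathbb I\{|Z|\le h\}}{\mathbb E[W]\,\pi_h(W)}.$$

The estimator $\hat\beta_0$ is the intercept of the least squares regression of $Y_i$ on $T_i$ with weights $\omega_i$. Rescaling the regressor or the weights does not change an intercept, so this is the output of [10, Algorithm 3].

Write $\mathbb P_N$ for the sample average and $M_k=\mathbb P_N[\omega T^k]$. Then

$$\hat\beta_0=\mathbb P_N[\omega\,\hat\ell(T)\,Y],\qquad \hat\ell(t)=\frac{M_2-M_1t}{M_0M_2-M_1^2}. \tag{2}$$

If the denominator vanishes, we set $\hat\ell=0$.

## 3 Bias, Variance and the Central Limit Theorem

The limits involve four random variables:

$$\xi=\Delta(X)-\Delta_{\rm WATE}+\epsilon,\qquad \gamma=\beta_1(X,W/2),\qquad \rho=\frac{f'(0|W)}{f(0|W)},\qquad \kappa=\frac{W}{2\,\mathbb E[W]\,f(0|W)}.$$

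The last three are bounded. The first has mean zero and finite variance under $\mathbb P_W$. The variance constant of [10] is

$$V^*=\frac{1}{2(\mathbb E[W])^2}\,\mathbb E\left[\frac{W^2\xi^2}{f(0|W)}\right]=\mathbb E_W[\kappa\xi^2].$$

**Theorem 1.** *In the model of Section 2, let Assumptions 1–3 hold and let $\pi_h$ be known. For every $h>0$ there are constants ${\rm Bias}(h)$ and $V(h)$ such that, almost surely as $N\to\infty$,*

$$\hat\beta_0\to\Delta_{\rm WATE}+{\rm Bias}(h),\qquad Nh\,{\rm Var}\big(\hat\beta_0\mid\{Z_i,W_i\}_{i=1}^N\big)\to V(h).$$

*As $h\to0$,*

$$\frac{{\rm Bias}(h)}{h^2}\to b^\circ:=\frac13\Big({\rm Cov}_W(\rho,\gamma)-\mathbb E_W[\rho]\,{\rm Cov}_W(\rho,\Delta(X))\Big), \tag{3}$$

$$V(h)\to V^\circ:=V^*-\mathbb E_W\Big[\kappa\big(\mathbb E[\Delta(X)|W]-\Delta_{\rm WATE}\big)^2\Big]. \tag{4}$$

**Remark 1:** The bias has no curvature term, and $b^\circ=0$ whenever $\rho$ is constant. We have $V^\circ=V^*$ exactly when $\mathbb E[\Delta(X)|W]$ is almost surely constant. Otherwise, conditioning on the $W_i$ removes part of the sampling variation.

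The next result is Theorem 3 of [10].

**Theorem 2.** *Under the hypotheses of Theorem 1, if $h_N\to0$ and $Nh_N\to\infty$, then*

$$\sqrt{Nh_N}\,\big(\hat\beta_0-\Delta_{\rm WATE}-{\rm Bias}(h_N)\big)\Rightarrow\mathcal N(0,V^*).$$

**Remark 2:** The idea of the proof is to compare the weighted data with an ideal experiment, in which campaigns are drawn from $\mathbb P_W$ and $T$ is drawn independently and uniformly from $[-1,1]$. There the population intercept is exactly $\Delta_{\rm WATE}$, because the interference is odd in $T$. The weighted data have density $1+h\rho T+o(h)$ relative to that experiment, and the term $h\rho T$ produces (3).

## 4 Counterexamples to the Original Constants

Theorem 2 of [10] states (4) with $V^*$ in place of $V^\circ$. It states (3) with $b^\circ$ replaced by

$$b^*=\frac13\mathbb E_W\Big[\rho\big(\Delta(X)-\Delta_{\rm WATE}+\beta_1(X,S)-\mathbb E_W[\beta_1(X,S)]\big)\Big]+\frac16\mathbb E_W[\beta_2(X,S)],$$

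where $S=S^{\rm control}$. Both examples below satisfy Assumptions 1–3 with $\epsilon=0$. They can be checked without Theorem 1: by (2) and the strong law, $\mathbb E[\omega T]=\mathbb E[\omega Y]=0$ implies $\hat\beta_0\to0$. We take $h\le1$.

**Example 1** (Heterogeneous effects). Let $X=W$ equal $1$ with probability $2/3$ and $2$ with probability $1/3$, so that the two values are equally likely under $\mathbb P_W$. Let

$$\log{\rm CPX}^{\rm test}=2X-3,\qquad \log{\rm CPX}^{\rm control}=0,\qquad f(z|w)=\frac{1+(2w-3)z}{2}\ \text{ on }[-1,1].$$

Then $Y=\Delta(X)=\rho=2W-3$, $\Delta_{\rm WATE}=0$ and $\beta_1=\beta_2=0$. We have $\mathbb E[\omega Y]=\mathbb E_W[\rho]=0$ and $\mathbb E[\omega T]=h\,\mathbb E_W[\rho]/3=0$. Hence ${\rm Bias}(h)=0$, whereas $b^*=1/3$. Moreover, $\hat\beta_0$ is a function of $\{Z_i,W_i\}_{i=1}^N$, so its conditional variance is zero, whereas $V^*=9/8$.

**Example 2** (Identical algorithms). Let $X$ be constant, $W=2$, and $Z$ uniform on $[-1,1]$. Let ${\rm CPX}^j=1+S^j$ in both groups. Then $\Delta=\rho=0$ and

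$$\bar\varphi(z;s,x)=\log(1+se^z)-\log(1+s).$$

Since $Y$ is an odd function of $Z$, we have ${\rm Bias}(h)=0$. However, $b^*=\frac16\mathbb E[S/(1+S)^2]>0$. It remains positive if $S$ is read as $W/2$.

The discrepancies come from three steps in [10, Appendix A.2]. In the limit of the term called $Bias_0(h)$, a first moment of $Z$ becomes a second moment and a sign is lost. Next, $\beta_1(X,S)$ is treated as independent of $Z$ given $W$, although $S=W/(1+e^Z)$. Finally, the conditional variance of $\Delta(X)$ is centered at $\Delta_{\rm WATE}$ instead of at its conditional mean.

## 5 Conclusion

Under the hypotheses of Si et al., one change of measure and one symmetry give the bias, conditional variance and normal limit of their estimator. Their central limit theorem holds as stated. The leading bias is governed by covariances with $\rho$ and has no curvature term, which suggests revisiting bandwidth rules based on curvature. Like the original theorems, ours assume a known propensity score; we have not treated the effect of estimating it.

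## Appendix A Proofs

The constant $C$ and the constants in $O(\cdot)$ are nonrandom and depend only on the model. We call $\{|T|\le1\}$ the window and write $A=(W,X,\epsilon)$.

Since $\mathbb E[\omega]=1$, the formula $\mathbb E_h[\cdot]=\mathbb E[\omega\,\cdot\,]$ defines a probability measure supported on the window. Let $\mathbb E_0$ denote expectation in the ideal experiment, where $A$ has its $\mathbb P_W$ law and $T$ is independent of $A$ and uniform on $[-1,1]$.

### Appendix A.1 Auxiliary Lemmas

**Lemma A1.** *For all small $h$, there are uniformly bounded functions $\eta_h=\eta_h(W,T)$ such that, for every integrable $G$,*

$$\mathbb E_h[G(A,T)]=\mathbb E_0[(1+h\eta_h)\,G(A,T)]. \tag{A.1}$$

*They satisfy $\mathbb E_0[\eta_h|A]=0$, and $\eta_h\to\rho T$ pointwise as $h\to0$. In particular, $A$ has its $\mathbb P_W$ law under $\mathbb E_h$. Moreover, $h\omega=\kappa+O(h)$ on the window.*

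*Proof.* For $|t|\le1$, write $f(ht|W)=f(0|W)(1+hu_h(t))$. By Assumption 3 and the mean value theorem, $u_h$ is uniformly bounded and $u_h(t)\to\rho t$. Its average $\bar u_h$ over $[-1,1]$ is therefore bounded and tends to zero. Integrating the density gives

$$\pi_h(W)=2hf(0|W)(1+h\bar u_h),$$

so $h\omega=\kappa/(1+h\bar u_h)$ on the window. By (1),

$$\mathbb E_h[G(A,T)]=\mathbb E_W\left[\frac12\int_{-1}^1G(A,t)\,\frac{1+hu_h(t)}{1+h\bar u_h}\,{\rm d}t\right].$$

Take $\eta_h=(u_h(T)-\bar u_h)/(1+h\bar u_h)$. □

**Lemma A2.** *We have $Y=\Delta_{\rm WATE}+\xi+r(Z)$, where $r$ is an odd function determined by $(W,X)$ and $r(z)=\gamma z+O(z^2)$ for all real $z$.*

*Proof.* We suppress the argument $X$. Assumption 1 gives

$$m(s',s)+m(s,s')=2\Delta. \tag{A.2}$$

Hence

$$r(z):=m\left(\frac{W}{1+e^{-z}},\frac{W}{1+e^{z}}\right)-\Delta$$

is odd, and the decomposition of $Y$ holds by definition.

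For $s,s'>0$, put $d=\log(s'/s)$. Since $m(s,s)=\Delta$, Taylor's theorem gives

$$m(s',s)-\Delta=\beta_1(s)\,d+O(d^2). \tag{A.3}$$

Add the same formula with $s$ and $s'$ exchanged. By (A.2) the left sides cancel, so $\beta_1(s)-\beta_1(s')=O(|d|)$. Since $|\log((1+e^z)/2)|\le|z|$, this yields $\beta_1(W/(1+e^z))=\gamma+O(|z|)$. Applying (A.3) to $r(z)$ finishes the proof. □

### Appendix A.2 Proofs of Results in Section 3

*Proof of Theorem 1.* Fix $h>0$. The weight $\omega$ is bounded, by Lemma A1 and because $\pi_h$ is nondecreasing in $h$. Under $\mathbb E_h$, the variable $Y$ is square integrable by Lemma A2, and $T$ has positive variance by Assumption 3. Let $a_h+c_hT$ be the least squares line of $Y$ on $T$ under $\mathbb E_h$:

$$c_h=\frac{{\rm Cov}_h(T,Y)}{{\rm Var}_h(T)},\qquad a_h=\mathbb E_h[Y]-c_h\mathbb E_h[T].$$

The strong law applied to (2) gives $\hat\beta_0\to a_h$ almost surely. Thus ${\rm Bias}(h)=a_h-\Delta_{\rm WATE}$.

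(1) *Bias.* Put $D=Y-\Delta_{\rm WATE}=\xi+r(hT)$. Under $\mathbb E_0$, each of $T$, $\xi$, $T\xi$, $\eta_h\xi$ and $r(hT)$ has mean zero, the last by oddness. Also $\mathbb E_0[T^2]=1/3$. As $h\to0$, (A.1), Lemma A2 and dominated convergence therefore give

$$\begin{aligned}
\mathbb E_h[T]&=h\,\mathbb E_0[\eta_hT]=\tfrac h3\,\mathbb E_W[\rho]+o(h),\\
\mathbb E_h[T^2]&=\tfrac13+O(h),\\
\mathbb E_h[D]&=h\,\mathbb E_0[\eta_h\,r(hT)]=\tfrac{h^2}3\,\mathbb E_W[\rho\gamma]+o(h^2),\\
\mathbb E_h[TD]&=\mathbb E_0[T\,r(hT)]+h\,\mathbb E_0[\eta_hT\xi]+O(h^2)=\tfrac h3\,\mathbb E_W[\gamma+\rho\xi]+o(h).
\end{aligned}\tag{A.4}$$

Hence $c_h=h\,\mathbb E_W[\gamma+\rho\xi]+o(h)$, and

$${\rm Bias}(h)=\mathbb E_h[D]-c_h\mathbb E_h[T]=\frac{h^2}3\Big(\mathbb E_W[\rho\gamma]-\mathbb E_W[\rho]\,\mathbb E_W[\gamma+\rho\xi]\Big)+o(h^2).$$

Since $\mathbb E[\epsilon|W]=0$, we have $\mathbb E_W[\rho\xi]={\rm Cov}_W(\rho,\Delta(X))$. This proves (3).

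(2) *Variance.* Suppose that $\zeta$ is a square integrable function of $A$ and that $|\zeta_h-\zeta|\le Ch(1+|\zeta|)$ on the window. By Lemma A1,

$$h\,\mathbb E[\omega^2\zeta_h^2]=\mathbb E_h[(\kappa+O(h))\,\zeta_h^2]\to\mathbb E_W[\kappa\zeta^2]\qquad(h\to0). \tag{A.5}$$

The $Y_i$ are independent given $\{Z_i,W_i\}_{i=1}^N$, so (2) gives

$$Nh\,{\rm Var}\big(\hat\beta_0\mid\{Z_i,W_i\}_{i=1}^N\big)=h\,\mathbb P_N\big[\omega^2\hat\ell(T)^2\,{\rm Var}(Y|Z,W)\big].$$

Let $\ell_h$ be $\hat\ell$ with each $M_k$ replaced by $\mathbb E_h[T^k]$. For fixed $h$, expand $\hat\ell(T)^2$ in powers of $T$ and apply the strong law. The right side converges almost surely to

$$V(h)=h\,\mathbb E[\omega^2\zeta_h^2],\qquad \zeta_h=\ell_h(T)\big(Y-\mathbb E[Y|Z,W]\big).$$

On the window, $\ell_h(T)=1+O(h)$ by (A.4). There we also have $Y-\mathbb E[Y|Z,W]=\xi-\mathbb E[\xi|W]+O(h)$, by Lemma A2 and (1). Since $\kappa$ is a function of $W$, (A.5) gives

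$$V(h)\to\mathbb E_W\big[\kappa(\xi-\mathbb E[\xi|W])^2\big]=V^*-\mathbb E_W\big[\kappa\,(\mathbb E[\xi|W])^2\big]=V^\circ.\qquad\square$$

We use the Lindeberg–Feller theorem in the following form [11, Proposition 2.27]. For each $N$, let $U_{N,1},\dots,U_{N,N}$ be i.i.d. with mean zero. If $N\,\mathbb E[U_{N,1}^2]\to\sigma^2\in[0,\infty)$ and $N\,\mathbb E[U_{N,1}^2\mathbb I\{|U_{N,1}|>\tau\}]\to0$ for every $\tau>0$, then $\sum_iU_{N,i}\Rightarrow\mathcal N(0,\sigma^2)$.

*Proof of Theorem 2.* Write $h=h_N$. Lemma A1 gives ${\rm Var}(M_k)\le\mathbb E_h[\omega]/N=O(1/(Nh))$. Hence, by (A.4),

$$(M_0,M_1,M_2)\to(1,0,1/3)\quad\text{in probability}.$$

In particular, the denominator in (2) is positive with probability tending to one.

Let $e=Y-a_h-c_hT$ be the population residual. The normal equations say that $\mathbb E[\omega e]=\mathbb E[\omega Te]=0$. On the window,

$$e=\xi+r(hT)-{\rm Bias}(h)-c_hT=\xi+O(h).$$

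Put $R_k=\sqrt{Nh}\,\mathbb P_N[\omega T^ke]$. Substituting $Y=a_h+c_hT+e$ in (2) gives, whenever the denominator is positive,

$$\sqrt{Nh}\,(\hat\beta_0-a_h)=\frac{M_2R_0-M_1R_1}{M_0M_2-M_1^2}.$$

Both $R_0$ and $R_1$ are sums of independent centered terms, so (A.5) gives

$$\mathbb E[R_1^2]\le\mathbb E[R_0^2]=h\,\mathbb E[\omega^2e^2]\to V^*.$$

Therefore $\sqrt{Nh}\,(\hat\beta_0-a_h)=R_0+o_p(1)$.

Finally, $R_0$ is a sum of $N$ independent copies of $U=\sqrt{h/N}\,\omega e$, and $|U|\le C(1+|\xi|)/\sqrt{Nh}$. For every $\tau>0$, Lemma A1 gives

$$\begin{aligned}
N\,\mathbb E\big[U^2\mathbb I\{|U|>\tau\}\big]&=\mathbb E_h\big[h\omega e^2\,\mathbb I\{|U|>\tau\}\big]\\
&\le C\,\mathbb E_W\Big[(1+|\xi|)^2\,\mathbb I\big\{C(1+|\xi|)>\tau\sqrt{Nh}\big\}\Big].
\end{aligned}$$

This tends to zero because $\mathbb E_W[\xi^2]<\infty$ and $Nh\to\infty$. Hence $R_0\Rightarrow\mathcal N(0,V^*)$. Since $a_h=\Delta_{\rm WATE}+{\rm Bias}(h)$, Slutsky's lemma completes the proof. □
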